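# Resolution Limits for Superposed Kronecker-Structured Signals with Clustered Parameters, and the Cost of Decomposing First

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much noise can be tolerated when closely spaced off-grid frequencies are estimated from a sum of $U$ Kronecker products of $I$ sparse exponential sums. In each dimension, we assume one cluster with comparable spacings inside a known Rayleigh cell, weights bounded above and below, and a uniform array response multiplied by a well-conditioned square matrix. For fixed model orders and bounded noise, we find the min-max error up to constants, until resolution is lost. The result covers every dimension and every choice of the other dictionaries that the estimator may use. With $S$ frequencies per factor and super-resolution factor $\rho$ in all dimensions, the noise is amplified by $\rho^{(2U-1)S+I(S-1)}$. Decomposing the tensor before estimating the frequencies is order-optimal for $U=1$, and in this balanced case for $I\ge3$. In contrast, with $I=3$ and one dimension at the Rayleigh scale, it loses a factor $\rho^{(U-1)S}$, whichever one-dimensional estimator follows. An explicit algorithm that resolves one dimension first removes this loss.

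## I. Introduction

Array processing and channel estimation often produce data that factor across physical dimensions. When several users or scattering clusters are present, the measurement is a superposition of such products,

$$
\bar{\mathbf y}=\mathbf y+\bar{\mathbf n},\qquad \mathbf y=\sum_{u=1}^U\otimes_{i=1}^I\mathbf y_{u,i},\qquad \mathbf y_{u,i}=\sum_{s=1}^{S_i}x_{u,i,s}\,\mathbf h_i(\psi_{u,i,s}). \tag{1}
$$

Here, $\mathbf h_i(\cdot)\in\mathbb C^{M_i}$ is the dictionary of dimension $i$, and the parameters $\psi_{u,i,s}$ are to be estimated.

He and Joseph [1] treat $U=1$ in two steps. They split $\bar{\mathbf y}$ into factors by truncated higher-order SVD (HOSVD), and then apply off-grid sparse Bayesian learning (OffSBL) to each factor. For $U>1$, they propose a canonical polyadic decomposition (CPD) as the first step [1, Sec. III-D]. Their conclusion names resolution and higher rank as directions for further study. Existing theory leaves two questions about this approach open.

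First, the resolution limit of (1) is, to our knowledge, unknown. In one dimension, a cluster of $n$ sources with super-resolution factor $\rho$ amplifies noise by $\rho^{2n-1}$ [2], [3]. The same exponent is the worst case in several dimensions [4], [5], although [5] shows that the conditioning of a given cluster depends on its geometry. These min-max bounds treat (1) as $n=U\prod_iS_i$ unrelated sources and use one scale for all dimensions.

Second, the decomposition step ignores the dictionaries, and the cost in resolution has not been determined. Vandermonde structure is known to improve the identifiability of the CPD [6]. Robust versions of Kruskal's theorem [7] bound the factor errors polynomially in the condition numbers [8]. Neither gives sharp exponents for colliding parameters.

We answer both questions for the clustered signals of Sec. II-A. Our contributions are the following.

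- *Min-max error:* Theorem 1 gives matching bounds for each dimension and each set of available dictionaries that includes its own. The super-resolution factors may differ arbitrarily across dimensions.
- *Cost of decomposition:* Theorem 2 gives the exact order of the noise tolerance of decomposition-based estimation for $I\ge3$. Its lower bound holds even for ideal uniform arrays.
- *Optimal algorithm:* Theorem 3 shows that an explicit algorithm attains the min-max error when all dictionaries are known. Corollary 1 extends this to Gaussian noise.

In short, the decomposition in [1] costs only a constant factor in noise tolerance for one term. For two or more terms it can cost a power of $\rho$.

The proofs use several earlier ideas. Decimation and rescaling of a cluster come from [3], and the optimality of one-dimensional Prony estimation is shown in [9]. We also use the matrix pencil argument for the CPD [10]. Moment matching is the standard source of hard instances, both for point sources [2], [3] and for product tensors [11]. Our lower bounds combine it with level sets of Chebyshev polynomials and an interpolation step that hides part of the signal change in the unused dictionaries.

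*Notation:* We write $[I]=\{1,\dots,I\}$ and $\mathrm j=\sqrt{-1}$. The symbols $\mathbf e_u$, $\delta_{uv}$, and $F[t_1,\dots,t_k]$ denote a standard basis vector, the Kronecker delta, and a divided difference. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $I$, $U$, the $S_i$, and the bound $b$ below. They may change from line to line.

## II. Signal Model and Estimation Algorithms

This section defines the signal class, the error criterion, and two algorithms.

### A. Clustered Signals and Min-max Error

Let $I\ge2$, $M_i\ge2US_i$, and

$$
\mathbf h_i(\psi)=\mathbf B_i\mathbf a_i(\psi),\qquad \mathbf a_i(\psi)=M_i^{-1/2}\big[1,e^{\mathrm j\psi},\dots,e^{\mathrm j(M_i-1)\psi}\big]^{\mathsf T}.
$$

The square matrix $\mathbf B_i$ can represent pilots, combining, or calibration. An *ideal array* has $\mathbf B_i=\mathbf I$.

Fix $b\ge1$ and widths $0<\Delta_i\le1/M_i$. A signal, together with its dictionaries, is *admissible* if for every $i$:

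1. the singular values of $\mathbf B_i$ lie in $[1/2,2]$;
2. $|\psi_{u,i,s}|\le\pi/M_i$ and $1/b\le|x_{u,i,s}|\le b$;
3. $\Delta_i/b\le|\psi_{u,i,s}-\psi_{v,i,s'}|\le\Delta_i$ whenever $(u,s)\ne(v,s')$.

The position of the cluster inside the cell $[-\pi/M_i,\pi/M_i]$ is unknown. We define

$$
\rho_i=\frac1{M_i\Delta_i}\ge1,\qquad \kappa_i=\rho_i^{S_i},\qquad P=\prod_{i=1}^I\rho_i^{S_i-1},
$$

and number the dimensions so that $\kappa_1\le\kappa_2\le\dots\le\kappa_I$.

Let $\boldsymbol\psi_i$ list the $US_i$ parameters of dimension $i$ in increasing order. The error of an estimate is

$$
d_i=\|\hat{\boldsymbol\psi}_i-\boldsymbol\psi_i\|_\infty/\Delta_i .
$$

For $i\in\mathcal J\subseteq[I]$, a *$\mathcal J$-estimator* is any function of $\bar{\mathbf y}$ and $\{\mathbf B_l\}_{l\in\mathcal J}$. The min-max error is

$$
\mathcal E_{i,\mathcal J}(\epsilon)=\inf_{\mathcal J\text{-estimators}}\ \sup_{\text{admissible signals}}\ \sup_{\|\bar{\mathbf n}\|_2\le\epsilon}d_i .
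$$

The choice $\mathcal J=[I]$ allows all estimators. The scheme of [1] and its CPD extension correspond to $\mathcal J=\{i\}$, since no other dictionary enters their estimate for dimension $i$.

### B. Moments and Prony's Method

Let $\lambda_i=\lfloor M_i/(2US_i)\rfloor$. For $\mathbf v\in\mathbb C^{M_i}$, indexed from zero, and a polynomial $q(\zeta)=\sum_{k<2US_i}q_k\zeta^k$, define

$$
\langle\mathbf v,q\rangle=\frac{\sqrt{M_i}}{\lambda_i}\sum_kq_k\sum_{n=0}^{\lambda_i-1}[\mathbf B_i^{-1}\mathbf v]_{k\lambda_i+n}. \tag{2}
$$

The pairing extends linearly to tensors by $\langle\otimes_i\mathbf v_i,\otimes_iq_i\rangle=\prod_i\langle\mathbf v_i,q_i\rangle$. With the *nodes* $\zeta_{u,i,s}=e^{\mathrm j\lambda_i\psi_{u,i,s}}$, we have

$$
\langle\mathbf y_{u,i},q\rangle=\sum_sw_{u,i,s}\,q(\zeta_{u,i,s}),\qquad w_{u,i,s}=\frac{x_{u,i,s}}{\lambda_i}\sum_{n=0}^{\lambda_i-1}e^{\mathrm jn\psi_{u,i,s}}. \tag{3}
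$$

The phases in the last sum lie in an arc of length at most $\pi/2$, so $|w_{u,i,s}|\asymp1$.

Let $\Phi$ be a linear functional on polynomials of degree less than $2n$. *Prony's method of order $n$* finds $p\ne0$ with $\deg p\le n$ such that $\Phi(pq)=0$ whenever $\deg q<n$. It returns the roots $\hat\zeta$ of $p$, and the parameters $\arg(\hat\zeta)/\lambda_i$. The method is unaffected by scaling $\Phi$ or by an affine change of variable. If $p$ does not have $n$ distinct nonzero roots, it returns $n$ arbitrary distinct nodes.

### C. Two Algorithms

The first algorithm follows [1], with Prony's method as the second step.

**Algorithm 1: Decompose first**

1. Find $\hat{\mathbf y}=\sum_{u=1}^U\otimes_i\hat{\mathbf y}_{u,i}$, with unconstrained factors, such that $\|\bar{\mathbf y}-\hat{\mathbf y}\|_2\le\sqrt I\,\epsilon$.
2. For every $u$ and $i$, apply Prony's method of order $S_i$ to $q\mapsto\langle\hat{\mathbf y}_{u,i},q\rangle$.
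3. Output the sorted parameters of each dimension.

Step 1 is feasible because $\mathbf y$ qualifies. For $U=1$, truncated HOSVD also qualifies, since its residual is at most $\sqrt I$ times the best rank-one residual [12].

The second algorithm uses the dictionary of dimension 1 to separate the terms, in the spirit of [6].

**Algorithm 2: Resolve first**

Set $N=2U\sum_lS_l$. For each $r\in[N]$, let $\omega_l(\zeta)=\sum_{k<S_l}(e^{2\pi\mathrm jr/N}\zeta)^k$ and run the following steps.

1. Apply Prony's method of order $US_1$ to $q\mapsto\langle\bar{\mathbf y},q\otimes\omega_2\otimes\dots\otimes\omega_I\rangle$. Sort the resulting parameters.
2. For each Lagrange basis polynomial $\hat\Lambda$ of these roots and each $i\ge2$, pair $\bar{\mathbf y}$ with $\hat\Lambda$ in dimension 1, $q$ in dimension $i$, and $\omega_l$ elsewhere. Apply Prony's method of order $S_i$ to this functional of $q$.
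3. For each $i\ge2$, sort the $US_1S_i$ parameters so obtained and keep every $S_1$th one.

In each dimension, output the entrywise median of the $N$ sorted lists.

## III. Theoretical Analysis and Extensions

We first give the min-max error, then analyze the two algorithms, and finally consider Gaussian noise. All results use the amplification factor

$$
K(i,m)=P\,\kappa_1^{U-1}\max\{\kappa_i,\theta_m\},\qquad
\theta_m=\begin{cases}\kappa_1^U,&m=1,\\ \kappa_2^U,&m=2,\\ \kappa_2^{U-1}\kappa_3,&m\ge3.\end{cases} \tag{4}
$$

### A. Analysis of the Min-max Error

**Theorem 1 (Resolution Limit).** There is a constant $b_0$, depending only on $U$ and the $S_l$, such that the following holds for the class of Sec. II-A with $b\ge b_0$. Let $i\in\mathcal J\subseteq[I]$ and $K=K(i,\min\mathcal J)$. Then

$$
\mathcal E_{i,\mathcal J}(\epsilon)\ge c\min\{1,\epsilon K\}\quad\text{for all }\epsilon>0,
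$$

$$
\mathcal E_{i,\mathcal J}(\epsilon)\le C\epsilon K\quad\text{if }\epsilon K\le c .
$$

*Proof.* See Appendices B and C. ∎

Thus, the relative error can be made small exactly when $\epsilon K$ is small. Only the best-resolved dimension with a known dictionary matters. Knowing $\mathbf B_1$ and $\mathbf B_i$ is as good as knowing all dictionaries. For $i\ge3$, knowing all except $\mathbf B_1$ and $\mathbf B_2$ is no better than knowing $\mathbf B_i$ alone.

If $S_l=S$ and $\rho_l=\rho$ for all $l$, then

$$
K=\rho^{(2U-1)S+I(S-1)} .
$$

The contributions of the rank and the dimension add, whereas the general exponent in [4], [5] is $2US^I-1$. For $I=3$, $U=2$, and $S=3$, the two exponents are $15$ and $107$.

Formula (4) is related to Kruskal's condition. For $U\ge2$ and $m=\min\mathcal J$, the quantity $\kappa_1^{U-1}\theta_m$ is the minimum of $\prod_l\kappa_l^{k_l}$ over nonnegative integers satisfying

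$$
\sum_lk_l=2U-1,\qquad k_l\le U-1\ \text{ for }l\notin\mathcal J .
$$

A dimension with an unknown dictionary supplies at most $U-1$ of the required $2U-1$ units, as in Kruskal's theorem. A dimension with a known dictionary can supply all of them.

### B. Analysis of Decomposition-Based Estimation

We call an estimator of $\boldsymbol\psi_i$ *factor-based* if it acts as follows whenever $\bar{\mathbf y}$ is exactly a sum of $U$ Kronecker products. It computes such a decomposition, and then uses only the unordered lines spanned by the $U$ factors of dimension $i$. Its behavior on other inputs is arbitrary.

**Theorem 2 (Cost of Decomposition).** Consider the class of Sec. II-A with $\|\bar{\mathbf n}\|_2\le\epsilon$.

(a) If $I\ge3$ and $\epsilon K(i,3)\le c$, Algorithm 1 satisfies $d_i\le C\epsilon K(i,3)$. If $U=1$, the same holds for every $I\ge2$ with $P\kappa_i$ in place of $K(i,3)$.

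(b) If $i\ge3$ and $b\ge b_0$, every factor-based estimator has worst-case error at least $c\min\{1,\epsilon K(i,3)\}$, even when all arrays are known to be ideal.

*Proof.* See Appendix C for (a) and Appendix B for (b). ∎

Table I compares the amplification factors in the hardest dimension $i=I$.

**Table I.** Sharp noise amplification for $I\ge3$.

| Setting | Best estimator, $K(I,1)$ | Decompose first, $K(I,3)$ |
|---|---|---|
| $U=1$ | $P\kappa_I$ | $P\kappa_I$ |
| $S_l=S$, $\rho_l=\rho$ | $\rho^{(2U-1)S+I(S-1)}$ | $\rho^{(2U-1)S+I(S-1)}$ |
| $I=3$, $S_l=S$, $\rho_1=1$, $\rho_2=\rho_3=\rho$ | $\rho^{3S-2}$ | $\rho^{(U+2)S-2}$ |

The last row describes one large array and two small ones observing similar angular spreads. The optimal exponent is independent of $U$, whereas decomposing first costs another factor $\rho^S$ for each additional term. By Theorem 1 with $\mathcal J=\{3\}$, no choice of second step, including OffSBL, avoids this loss over the admissible class.

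For $I=3$ in general,

$$
\frac{K(3,3)}{K(3,1)}=\kappa_2^{U-1}\min\{1,\kappa_3/\kappa_1^U\}.
$$

For $U\ge2$, this ratio stays bounded exactly when $\min\{\kappa_2,\kappa_3/\kappa_1\}$ stays bounded. Hence, decomposition is order-optimal precisely when two dimensions are at the Rayleigh scale or all three are equally hard.

### C. Analysis of the Resolve-First Algorithm

**Theorem 3 (Optimality of Algorithm 2).** For every admissible signal with $\|\bar{\mathbf n}\|_2\le\epsilon$ and every $i$ with $\epsilon K(i,1)\le c$, Algorithm 2 satisfies $d_i\le C\epsilon K(i,1)$.

*Proof.* See Appendix D. ∎

Algorithm 2 needs the dictionaries, the model orders, and the identity of the dimension with the smallest $\kappa_l$. It does not need the noise level or the cluster centers. Once the functionals (2) are precomputed, forming the moments takes $O(\prod_iM_i)$ operations. The remaining linear systems and root-finding problems have sizes independent of the $M_i$.

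### D. Extension to Gaussian Noise

**Corollary 1.** Consider the class of Theorem 1 with $\bar{\mathbf n}\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$.

(a) For every $\mathcal J$-estimator, some admissible signal gives $d_i\ge c\min\{1,\sigma K(i,\min\mathcal J)\}$ with probability at least $1/4$.

(b) If $\tau>0$ and $\tau\sigma K(i,1)\le c$, Algorithm 2 satisfies $d_i\le C\tau\sigma K(i,1)$ with probability at least $1-Ce^{-\tau^2}$.

*Proof.* For (a), use the pairs of Appendix B with $\epsilon=\sigma/2$. The two data distributions have Kullback–Leibler divergence at most $1/4$, so their total variation distance is below $1/2$. Under one of them, the error is at least half the distance between the parameters with probability at least $1/4$.

For (b), Algorithm 2 reads only $D=\prod_l2US_l$ fixed linear functionals of the data. We may therefore replace $\bar{\mathbf n}$ by its projection onto a fixed subspace of dimension $D$. This projection has norm at most $\tau\sigma\sqrt D$ with probability at least $1-De^{-\tau^2}$, and Theorem 3 applies. ∎

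## IV. Conclusion

We determined the order of the min-max error for superposed Kronecker-structured signals with one cluster per dimension and well-conditioned square matrices $\mathbf B_i$. Decomposing first is order-optimal for a single term. For several terms and unequally resolved dimensions, it can lose a power of the super-resolution factor, which resolving the best dimension first recovers. We have not optimized the dependence of the constants on the model orders. Our upper bounds do not cover several clusters, parameters shared between terms, or the wide compression matrices in the channel experiments of [1]. We also have not shown that the OffSBL iterations attain Theorem 2(a).

## Appendix A: Auxiliary Results

For the analysis in dimension $i$, we use the variable $z=\rho_i(\zeta-\zeta_{1,i,1})$ and write $z_{u,i,s}$ for the nodes. Since $\lambda_i\asymp M_i$ and $|\lambda_i\psi|\le\pi/2$, any two parameters in the cell satisfy

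$$
|z-z'|\asymp|\psi-\psi'|/\Delta_i .
$$

The true nodes lie in $|z|\le1/2$ and are at least $c$ apart. For small $\eta$, a complex root within $\eta$ of $z_{u,i,s}$ gives a parameter within $C\eta\Delta_i$ of $\psi_{u,i,s}$. In particular, if each true node has one of $US_i$ estimates within $C\eta$, then the sorted estimates satisfy $d_i=O(\eta)$.

Let $\|q\|_\zeta$ and $\|q\|_z$ be the Euclidean norms of the coefficients of $q$ in the two variables. By Cauchy–Schwarz, the functional (2) has norm at most $C\|q\|_\zeta$. Also, $\|q\|_\zeta\le C\rho_i^{\deg q}\|q\|_z$.

For $0\le k\le2U-1$, we say that $q$ has *level $k$* in dimension $i$ if $\deg q<(k+1)S_i$ and $\|q\|_z=O(1)$. Such a polynomial has $\|q\|_\zeta\le C\rho_i^{S_i-1}\kappa_i^k$. Hence, if each $q_l$ has level $k_l$,

$$
|\langle\mathbf v,\otimes_lq_l\rangle|\le C\|\mathbf v\|_2\,P\prod_l\kappa_l^{k_l}. \tag{5}
$$

The Lagrange basis polynomials for the nodes of any $k$ terms have level $k-1$. We denote the one for $z_{u,i,s}$ by $\Lambda_{u,i,s}$ when all $U$ terms are used, and by $\Lambda^0_{u,i,s}$ when only term $u$ is used. Then $L_{u,i}=\Lambda_{u,i,1}/w_{u,i,1}$ has level $U-1$ and

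$$
\langle\mathbf y_{v,i},L_{u,i}\rangle=\delta_{uv}. \tag{6}
$$

We need two lemmas. Part (b) of the first is a version of the single-cluster bound in [9].

**Lemma 1.** Let $z_1,\dots,z_n$ lie in the unit disc and be at least $c_0$ apart. The constants below depend only on $n$ and $c_0$.

(a) If $\deg p\le n$, $\|p\|_z=1$, and $\max_a|p(z_a)|\le c$, then $p$ has $n$ simple roots, which can be labeled so that $|\hat z_a-z_a|\le C|p(z_a)|$.

(b) Let $\Phi(q)=\sum_aw_aq(z_a)+E(q)$, where $E$ is linear and $|E(z^k)|\le\eta\le c\min_a|w_a|$ for $k<2n$. Then every Prony polynomial of order $n$ for $\Phi$ has $n$ simple roots with $|\hat z_a-z_a|\le C\eta/|w_a|$.

*Proof.* (a) Let $\Lambda_a$ be the Lagrange basis polynomials, and write

$$
p=\alpha\prod_a(z-z_a)+\sum_ap(z_a)\Lambda_a .
$$

The sum is small, so $|\alpha|\asymp1$. By Rouché's theorem, each disc $|z-z_a|<c_0/3$ contains exactly one root $\hat z_a$. Therefore,

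$$
|p(z_a)|=|\alpha|\prod_{a'}|z_a-\hat z_{a'}|\ge c|z_a-\hat z_a| .
$$

(b) Normalize $\|p\|_z=1$. The equation $\Phi(p\Lambda_a)=0$ gives $|w_ap(z_a)|\le C\eta$, and (a) applies. ∎

**Lemma 2.** Let $\phi$ be a linear functional on polynomials of degree less than $n$ in a variable $\xi$, and let $N\ge n$. For all but at most $n-1$ indices $r\in[N]$,

$$
\Big|\phi\Big(\sum_{k<n}(e^{2\pi\mathrm jr/N}\xi)^k\Big)\Big|\ge c_N\max_{k<n}|\phi(\xi^k)|,
$$

where $c_N>0$ depends only on $N$.

*Proof.* The values at any $n$ indices determine $(\phi(\xi^k))_{k<n}$ through an invertible Vandermonde matrix. There are finitely many such matrices, so their inverses are uniformly bounded. ∎

## Appendix B: Proof of the Lower Bounds in Theorems 1 and 2

We construct pairs of admissible signals with close measurements and different parameters. We use the following consequence of the contour formula for divided differences. If $F$ is holomorphic near $|t|\le R$ with $R\ge1$, and $t_1,\dots,t_k\in[-1/2,1/2]$, then

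$$
\|F[t_1,\dots,t_k]\|_2\le2^kR^{1-k}\max_{|t|=R}\|F(t)\|_2 . \tag{7}
$$

**Step 1: A curve of sparse factors.** Let $T_l$ be the Chebyshev polynomial of the first kind of degree $S_l$. For $t\in[-1/2,1/2]$, the equation $T_l(\xi)=t$ has $S_l$ simple roots $\xi_s(t)\in(-1,1)$, and $1/2\le|T_l'(\xi_s(t))|\le S_l^2$. Define

$$
\mathbf g_l(t)=\sum_{s=1}^{S_l}\frac{\mathbf a_l(\Delta_l\xi_s(t)/2)}{T_l'(\xi_s(t))}
=\frac1{2\pi\mathrm j}\oint_{|\xi|=3\rho_l}\frac{\mathbf a_l(\Delta_l\xi/2)}{T_l(\xi)-t}\,d\xi .
$$

On the contour, $\|\mathbf a_l(\Delta_l\xi/2)\|_2\le e^{3/2}$ and $|T_l(\xi)|\ge(2\rho_l)^{S_l}\ge2\kappa_l$. The integral thus extends $\mathbf g_l$ holomorphically to $|t|<2\kappa_l$, with

$$
\|\mathbf g_l(t)\|_2\le C\rho_l^{1-S_l}\qquad(|t|\le3\kappa_l/2). \tag{8}
$$

For $0<\eta\le1/8$, Cauchy's estimate gives

$$
\|\mathbf g_l(t+\eta)-\mathbf g_l(t)\|_2\le C\eta\,\rho_l^{1-S_l}/\kappa_l\qquad(|t|\le\kappa_l). \tag{9}
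$$

Set $t_u=u/(4U)$ and $t_u'=t_u+\eta$, where $0<\eta\le\eta_0\le1/(8U)$ and the constant $\eta_0$ is fixed in Step 3.

Recall that $|T_l'|\le S_l^2$ on $[-1,1]$, and that $|T_l|$ reaches $1$ between consecutive roots of $T_l=t$. Hence, the $US_l$ parameters of $\mathbf g_l(t_1),\dots,\mathbf g_l(t_U)$ are at least $\Delta_l/(8US_l^2)$ apart. They lie in $[-\Delta_l/2,\Delta_l/2]$. The same holds for the primed values.

Consequently, sums of products of these factors with coefficients of modulus $\asymp1$ are admissible for $b\ge b_0$. The coefficients used below are bounded above and below in terms of $U$ alone. Since $|t_u-t'_v|\ge\eta$ for all $u,v$, the primed and unprimed parameter vectors satisfy

$$
\|\boldsymbol\psi_l-\boldsymbol\psi_l'\|_\infty/\Delta_l\ge\eta/(2S_l^2). \tag{10}
$$

**Step 2: Moving one dimension.** Let $F(t)$ be the Kronecker product with factor $\mathbf g_i(t+\eta)-\mathbf g_i(t)$ in dimension $i$ and $\mathbf g_l(t)$ elsewhere. Then $F[t_1,\dots,t_U]=\mathbf y'-\mathbf y$ for two admissible signals on ideal arrays. In dimension $i$, they have the primed and unprimed parameters, respectively. By (7) with $R=\kappa_1$, together with (8) and (9),

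$$
\|\mathbf y'-\mathbf y\|_2\le\frac{C\eta}{P\kappa_1^{U-1}\kappa_i}. \tag{11}
$$

**Step 3: Hiding a change in a dictionary.** Let $\tilde{\mathbf g}_l$ be the polynomial of degree less than $U$ that interpolates $\mathbf g_l$ at $t_1,\dots,t_U$. Newton's formula, (7), and (8) give

$$
\|\tilde{\mathbf g}_l(t)\|_2\le C\rho_l^{1-S_l}(1+|t|/\kappa_l)^{U-1}\qquad(t\in\mathbb C). \tag{12}
$$

We claim that there is a matrix $\mathbf B_l'$ with

$$
\mathbf B_l'\mathbf g_l(t_u')=\tilde{\mathbf g}_l(t_u')\quad(u\in[U]),\qquad\|\mathbf B_l'-\mathbf I\|\le C\eta/\kappa_l. \tag{13}
$$

Put $\mathbf r=\mathbf g_l-\tilde{\mathbf g}_l$. Let $\mathbf V$ and $\mathbf E$ have the columns

$$
\mathbf V_k=\rho_l^{kS_l-1}\mathbf g_l[t_1',\dots,t_k'],\qquad \mathbf E_k=\rho_l^{kS_l-1}\mathbf r[t_1',\dots,t_k'],\qquad k\in[U].
$$

By (7) and (8), $\|\mathbf V_k\|_2\le C$.

Consider the nodes of $\mathbf g_l(t'_1),\dots,\mathbf g_l(t'_k)$, and take the Lagrange polynomial of one node of the last factor. Its pairing (2), with $\mathbf B_l=\mathbf I$, annihilates the first $k-1$ factors and has modulus $\asymp1$ on the last. This functional has norm at most $C\rho_l^{kS_l-1}$. The coefficient of $\mathbf g_l(t_k')$ in the divided difference has modulus at least one. Thus, $\mathbf V_k$ is at distance at least $c$ from the span of the preceding columns. It follows that $\det(\mathbf V^{\mathsf H}\mathbf V)\ge c$, so the pseudoinverse satisfies $\|\mathbf V^+\|\le C$.

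By (12), $\mathbf r$ obeys the bound (8), and therefore also (9). Since $\mathbf r(t_u)=\mathbf 0$, the vector $\mathbf r[t_1',\dots,t_k']$ is the divided difference of $\mathbf r(t+\eta)-\mathbf r(t)$ at $t_1,\dots,t_k$. Now (7) gives $\|\mathbf E\|\le C\eta/\kappa_l$.

Set $\mathbf B_l'=\mathbf I-\mathbf E\mathbf V^+$. Then $\mathbf B_l'\mathbf V=\mathbf V-\mathbf E$, and Newton's formula yields (13). We fix $\eta_0$ so that $\|\mathbf B'_l-\mathbf I\|\le1/2$.

**Step 4: Moving all dimensions.** Let $m=\min\mathcal J$, $\mu=\min\{m,3\}$, and

$$
F(t)=\Big(\otimes_{l<\mu}\tilde{\mathbf g}_l(t)\Big)\otimes\Big(\otimes_{l\ge\mu}\mathbf g_l(t)\Big).
$$

Expanding the divided difference defines two signals,

$$
\eta\,F[t_1,\dots,t_U,t_1',\dots,t_U']=\sum_uc_u'F(t_u')-\sum_uc_uF(t_u)=:\mathbf y'-\mathbf y .
$$

Each denominator in the expansion has one factor of modulus $\eta$, and its other factors have moduli in $[1/(8U),1]$. Hence, $|c_u|,|c_u'|\asymp1$.

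The signal $\mathbf y$ is admissible on ideal arrays, because $\tilde{\mathbf g}_l(t_u)=\mathbf g_l(t_u)$. By (13), $\mathbf y'$ is admissible with matrices $\mathbf B_l'$ for $l<\mu$ and $\mathbf I$ for $l\ge\mu$. In particular, the two signals have the same dictionaries on $\mathcal J$. Using (7) with $R=\kappa_\mu$, together with (8) and (12), we obtain

$$
\|\mathbf y'-\mathbf y\|_2\le\frac{C\eta}{P}\,\kappa_\mu^{1-2U}\prod_{l<\mu}\Big(\frac{\kappa_\mu}{\kappa_l}\Big)^{U-1}=\frac{C\eta}{P\kappa_1^{U-1}\theta_m}. \tag{14}
$$

**Step 5: The two lower bounds.** Take the pair with the smaller bound among (11) and (14), and set $\eta=\min\{\eta_0,c\epsilon K(i,m)\}$. Then $\|\mathbf y'-\mathbf y\|_2\le\epsilon$, so the measurement $\bar{\mathbf y}=\mathbf y'$ is consistent with both signals. A $\mathcal J$-estimator returns the same answer for both. By (10), its error is at least $\eta/(4S_i^2)$ for one of them. This proves the lower bound in Theorem 1.

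For Theorem 2(b), take $\mathcal J=\{i\}$, so that $\mu=3$. The pair of Step 2 already uses ideal arrays. For the pair of Step 4, introduce the ideal signal

$$
\mathbf y''=\sum_uc_u'\otimes_l\mathbf g_l(t_u').
$$

By Step 3, both $\mathbf y'$ and $\mathbf y''$ have linearly independent factors in every dimension. For $I\ge3$, such a $U$-term decomposition is unique up to order and scaling [7], [10]. The two decompositions span the same lines in dimension $i\ge3$, so a factor-based estimator returns the same answer on $\mathbf y'$ and $\mathbf y''$. By (10), it has error at least $\eta/(4S_i^2)$ either for $\mathbf y$ with noise $\mathbf y'-\mathbf y$, or for $\mathbf y''$ without noise. ∎

## Appendix C: Proof of the Upper Bounds in Theorems 1 and 2

For Theorem 1, the estimator selects any admissible $\hat{\mathbf y}=\sum_u\otimes_l\hat{\mathbf y}_{u,l}$ that has the given dictionaries on $\mathcal J$ and satisfies $\|\bar{\mathbf y}-\hat{\mathbf y}\|_2\le\epsilon$. It returns the parameters of $\hat{\mathbf y}$. Let $m=\min\mathcal J$, and assume that $\eta=\epsilon K(i,m)$ is small. All pairings below use the true matrices $\mathbf B_l$. We repeatedly apply (5) to $\hat{\mathbf y}-\mathbf y$, whose norm is $O(\epsilon)$.

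Pairing with $\Lambda^0_{u,l,1}$ shows that $\max_{k<S_l}|\langle\mathbf y_{u,l},z^k\rangle|\ge c$. Lemma 2, with $N$ large enough, therefore gives a level-0 polynomial $f_l$ such that

$$
|\langle\mathbf y_{u,l},f_l\rangle|\asymp1\quad\text{for all }u\in[U].
$$

In a product of polynomials, the symbol $f$ means that $f_l$ is used in every dimension not otherwise specified.

The main task is to establish the following property.

> **Separation property.** For each $u$, there is a polynomial $\hat L_u$ of level $U-1$ in dimension 1 that annihilates all but at most one of the factors $\hat{\mathbf y}_{v,1}$, and satisfies $\langle\mathbf y_{v,1},\hat L_u\rangle=\delta_{uv}+O(\eta)$ for all $v$.

Define $\mathbf A$ by $A_{uv}=\langle\hat{\mathbf y}_{v,1},L_{u,1}\rangle$. A sufficient condition for the separation property is

$$
\text{for each }u,\text{ a multiple of some column of }\mathbf A\text{ equals }\mathbf e_u+O(\eta). \tag{15}
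$$

Indeed, different $u$ then require different columns. After reordering the terms of $\hat{\mathbf y}$ and moving scalars between their factors, we have $\mathbf A=\mathbf I+O(\eta)$. By (6), $\hat L_u=\sum_v(\mathbf A^{-1})_{uv}L_{v,1}$ has the required properties.

**Step 1: Separation for $m\le2$.** Let $\hat p$ have degree $US_m$, satisfy $\|\hat p\|_z=1$, and vanish at the nodes of $\hat{\mathbf y}$ in dimension $m$. Use the test polynomial

$$
(\hat p\,\Lambda_{u,1,s})\otimes f\quad\text{if }m=1,\qquad L_{u,1}\otimes(\hat p\,\Lambda^0_{u,2,s})\otimes f\quad\text{if }m=2 .
$$

The displayed factors have level $2U-1$ in the first case, and levels $U-1$ and $U$ in the second. The test vanishes on $\hat{\mathbf y}$, and its value on $\mathbf y$ has modulus $\asymp|\hat p(z_{u,m,s})|$. Thus, (5) gives

$$
|\hat p(z_{u,m,s})|\le C\epsilon P\kappa_1^{U-1}\theta_m\le C\eta .
$$

By Lemma 1(a), the nodes of $\hat{\mathbf y}$ in dimension $m$ match the true nodes within $C\eta$. This settles the case $i=m$.

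Fix $u$. Among the nodes of $\hat{\mathbf y}$ in dimension $m$, let $\hat\Lambda$ be the Lagrange polynomial of the one matched to $z_{u,m,1}$. Suppose that this node belongs to term $v^*$. Then $\hat\Lambda$ has level $U-1$, annihilates $\hat{\mathbf y}_{v,m}$ for $v\ne v^*$, and satisfies

$$
\langle\mathbf y_{v,m},\hat\Lambda\rangle=w_{u,m,1}\delta_{uv}+O(\eta).
$$

If $m=1$, take $\hat L_u=\hat\Lambda/w_{u,1,1}$. If $m=2$, test with $L_{v,1}\otimes\hat\Lambda\otimes f$ for $v\in[U]$. The values on $\hat{\mathbf y}$ form a multiple of column $v^*$ of $\mathbf A$. The values on $\mathbf y$ form $\alpha\mathbf e_u+O(\eta)$ with $|\alpha|\asymp1$. By (5), the two vectors differ by at most $C\epsilon P(\kappa_1\kappa_2)^{U-1}\le C\eta$. This proves (15).

**Step 2: Separation for $m\ge3$.** For a polynomial $q$ in dimension 3, put

$$
\nu_u(q)=\langle\mathbf y_{u,3},q\rangle/\langle\mathbf y_{u,3},f_3\rangle .
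$$

For $u\ne v$, the functional $\nu_u-\nu_v$ has modulus $\asymp1$ on a Lagrange polynomial for the nodes of terms $u$ and $v$. Lemma 2 therefore gives a single level-1 polynomial $q_1$ for which the bounded numbers $\nu_u(q_1)$ are at least $c$ apart. Let $q_0=f_3$. For $k=0,1$, define

$$
[\mathbf Z_k]_{uv}=\langle\mathbf y,L_{u,1}\otimes L_{v,2}\otimes q_k\otimes f\rangle,
$$

and define $\hat{\mathbf Z}_k$ in the same way from $\hat{\mathbf y}$.

By (6), $\mathbf Z_0$ is diagonal with entries of modulus $\asymp1$, and $\mathbf Z_1\mathbf Z_0^{-1}=\operatorname{diag}(\nu_u(q_1))$. By (5),

$$
\|\hat{\mathbf Z}_k-\mathbf Z_k\|\le C\epsilon P(\kappa_1\kappa_2)^{U-1}\kappa_3\le C\eta .
$$

Moreover, $\hat{\mathbf Z}_k=\mathbf A\mathbf D_k\tilde{\mathbf A}^{\mathsf T}$, where $\mathbf D_k$ is diagonal and $\tilde A_{uv}=\langle\hat{\mathbf y}_{v,2},L_{u,2}\rangle$. Since $\hat{\mathbf Z}_0$ is invertible, so are its three square factors. Hence,

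$$
\mathbf A\mathbf D_1\mathbf D_0^{-1}\mathbf A^{-1}=\hat{\mathbf Z}_1\hat{\mathbf Z}_0^{-1}=\operatorname{diag}(\nu_u(q_1))+O(\eta).
$$

By Gershgorin's theorem, this matrix has one simple eigenvalue within $C\eta$ of each $\nu_u(q_1)$. The eigenvector equation and the gaps between the $\nu_u(q_1)$ show that the corresponding eigenvector is a multiple of $\mathbf e_u+O(\eta)$. The columns of $\mathbf A$ form an eigenbasis, so (15) follows.

**Step 3: Recovery in dimension $i\ge2$.** Define $\Phi(q)=\langle\hat{\mathbf y},\hat L_u\otimes q\otimes f\rangle$, with $q$ in dimension $i$. For $q$ of level 1, the separation property and (5) give

$$
\Phi(q)=\alpha\langle\mathbf y_{u,i},q\rangle+O(\eta)+O(\epsilon P\kappa_1^{U-1}\kappa_i)=\alpha\langle\mathbf y_{u,i},q\rangle+O(\eta),
$$

where $\alpha=\prod_{l\ne1,i}\langle\mathbf y_{u,l},f_l\rangle$ has modulus $\asymp1$. In particular, $\Phi\ne0$. The separation property also shows that $\Phi$ is a multiple of $\langle\hat{\mathbf y}_{v,i},\cdot\rangle$ for one $v$.

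By Lemma 1(b), every Prony polynomial of order $S_i$ for $\hat{\mathbf y}_{v,i}$ has its roots within $C\eta$ of the nodes of $\mathbf y_{u,i}$. Since $i\in\mathcal J$, (3) shows that the polynomial whose roots are the nodes of $\hat{\mathbf y}_{v,i}$ is such a Prony polynomial. As $u$ was arbitrary, $d_i\le C\eta$. This completes Theorem 1.

**Step 4: Algorithm 1.** Let $\hat{\mathbf y}$ now be the output of its first step, and set $\eta=\epsilon K(i,3)$. Step 2 and the conclusion about Prony polynomials in Step 3 use only that $\hat{\mathbf y}$ has $U$ terms and $\|\hat{\mathbf y}-\mathbf y\|_2=O(\epsilon)$. They prove Theorem 2(a) for $i\ge2$.

For $i=1$, exchange dimensions 1 and 2. Step 2 is symmetric under this exchange, and the noise term in Step 3 becomes $\epsilon P\kappa_2^{U-1}\kappa_1\le\eta$.

Finally, if $U=1$, the separation property holds with $\hat L_1=L_{1,1}$, and likewise after the exchange. Only Step 3 is needed, and it applies with $\eta=\epsilon P\kappa_i$. ∎

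## Appendix D: Proof of Theorem 3

Let $\eta=\epsilon K(i,1)$. Since $\|\Lambda^0_{u,l,1}\|_\zeta\le C\rho_l^{S_l-1}$, we have

$$
\max_{k<S_l}|\langle\mathbf y_{u,l},\zeta^k\rangle|\ge c\rho_l^{1-S_l}.
$$

Apply Lemma 2 in the variable $\zeta$. Except for at most $U\sum_l(S_l-1)<N/2$ indices $r$,

$$
\beta_{u,l}:=\rho_l^{S_l-1}\langle\mathbf y_{u,l},\omega_l\rangle\quad\text{satisfies}\quad|\beta_{u,l}|\ge c\qquad(u\in[U],\ l\ge2).
$$

Because the algorithm takes medians, it suffices to bound the error for such an $r$.

Scaling does not affect Prony's method, so we replace $\omega_l$ by $\rho_l^{S_l-1}\omega_l$. Its $\zeta$-norm is $O(\rho_l^{S_l-1})$, so (5) holds for it with $k_l=0$. The numbers $\beta_{u,l}$ may be large, and we keep track of them explicitly.

In Step 1 of the algorithm, the node $z_{u,1,s}$ has weight $w_{u,1,s}\prod_{l\ge2}\beta_{u,l}$. The noise on $z^k$, for $k<2US_1$, is at most $C\epsilon P\kappa_1^{2U-1}\le C\eta$. Lemma 1(b) gives

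$$
|\hat z_{u,1,s}-z_{u,1,s}|\le C\eta_u,\qquad\eta_u:=\frac{\eta}{\prod_{l\ge2}|\beta_{u,l}|}\le C\eta .
$$

This proves the claim for $i=1$.

For $i\ge2$, let $\hat\Lambda$ be the Lagrange polynomial of $\hat z_{u,1,s}$. It has level $U-1$, and

$$
\langle\mathbf y_{v,1},\hat\Lambda\rangle=w_{u,1,s}\delta_{uv}+O(\eta_v).
$$

For $q$ of level 1, the functional in Step 2 of the algorithm therefore equals

$$
w_{u,1,s}\Big(\prod_{l\ne1,i}\beta_{u,l}\Big)\langle\mathbf y_{u,i},q\rangle+\sum_vO\Big(\eta_v\prod_{l\ne1,i}|\beta_{v,l}|\Big)+O\big(\epsilon P\kappa_1^{U-1}\kappa_i\big).
$$

Each summand in the middle is $O(\eta/|\beta_{v,i}|)=O(\eta)$, and the last term is also $O(\eta)$. The weights in the first term have modulus at least $c$. By Lemma 1(b), the $S_i$ nodes of $\mathbf y_{u,i}$ are recovered within $C\eta$.

Each true parameter in dimension $i$ is thus estimated exactly $S_1$ times, once for each $s\in[S_1]$. Sorting and keeping every $S_1$th value gives $d_i\le C\eta$. ∎
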